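# Memory and Epochs in Cox Regression: Lower Bounds and the Optimality of Mini-batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) on the mini-batch partial likelihood fits a Cox model while holding few subjects in memory, but its precision depends on the batch size. We determine how much any other algorithm could gain with the same memory. Consider a treatment effect adjusted for a known risk score, and let $\mu(r)$ be the share of the population in the $r$ most populated unit bands of that score. We prove that the smallest worst-case mean squared error attainable from $n$ subjects, with $m$ bits and $E$ epochs, is $1/\{n\mu(Em)\}$ up to logarithmic factors. This holds for every bounded score once $n$ exceeds a fixed power of its range. The lower bound covers arbitrary update rules and any number of epochs, under both sequential passes and random resampling. When the score is spread over a range of order $\sigma$, mini-batch SGD with batch size $s\le\sigma$ has error $O(n^{-1}\{1+\sigma/(sE)\})$. Its loss against the full-data rate can be arbitrarily large, yet no algorithm with the same resources improves on it by more than logarithmic factors.

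## 1 Introduction

The partial likelihood of Cox (1972) removes the baseline hazard by comparing each failure with everyone still at risk. Mini-batch methods save memory by making these comparisons only inside batches of $s$ subjects (Tarkhan and Simon, 2020). Zeng, Tang, Ren and Ding (2024) developed the statistical theory of the resulting estimator. For fixed batches and for averaged online SGD, they found the asymptotic variance $H_s^{-1}$, where $H_s$ is the curvature of the batch loss, and they proved that $H_{2s}\succeq H_s$. As they point out, least squares shows no such effect of the batch size. Their results leave open whether this effect is a defect of the mini-batch loss or a cost that every algorithm with little memory must pay.

Several methods recover full efficiency asymptotically, in a fixed model, by keeping additional summaries. Examples are hybrid likelihoods (Sheng et al., 2024), sieve estimates of the baseline hazard (COLSA, 2026), and normalizers for grouped risk sets (Iashchinskaia and Gladin, 2026). These results show that certain amounts of memory suffice. Our concern is how much is necessary.

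Most memory lower bounds in statistics concern a target of high or infinite dimension (Raz, 2018; Sharan et al., 2019; Quan and Lin, 2022; Wu et al., 2026). Our target is one number, and the difficulty comes from a nuisance function. The closest lower bounds we know are those for uniformity testing (Diakonikolas et al., 2019) and for streaming entropy estimation (arXiv:2612.32352), where the information in the final state is bounded in the presence of hidden signs. Random resampling has been studied for computing Boolean functions (Raz and Zhan, 2020; Dinur, 2024).

We make three contributions.

- First, we prove a lower bound for every algorithm with $m$ bits and $E$ epochs. It applies to every distribution of the risk score. It covers the resampling that underlies stochastic batches, where the same subjects are seen many times in changing company.

- Second, we attain this bound up to logarithmic factors for every score distribution. Memory and epochs therefore matter essentially through their product.

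- Third, we show that ordinary mini-batch SGD attains the bound when the score is evenly spread. In this setting the batch-size effect found by Zeng et al. (2024) cannot be removed by a different loss, a bias correction, or a better optimizer.

Section 2 describes the model and the algorithms. Section 3 gives the lower and upper bounds, Section 4 treats mini-batch SGD, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Background and Problem Setup

### 2.1 Cox Model with a Risk Score

We observe i.i.d. records $D_i=(X_i,Z_i,T_i,\Delta_i)$, $i\le n$, with $T_i=\min(T_i^*,\tau)$ and $\Delta_i=1\{T_i^*\le\tau\}$. The failure time has hazard
$$\lambda(t\mid X,Z)=\lambda_0(t)\exp\{f_0(X)+\beta Z\},\qquad \beta\in[0,1].$$
This is the partially linear model in the supplement of Zeng et al. (2024). We take $f_0$ and the law of $X$ as known, which only strengthens a lower bound. Write $\Lambda_0$ for the cumulative baseline hazard and $g(y)=\log\Lambda_0(e^y)$. For an integer $B\ge2$, assume the following.

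- **(A1)** $0\le f_0<B$, and $Z$ is Bernoulli$(1/2)$ and independent of $X$.
- **(A2)** $g$ is Lipschitz, with $1/2\le g'\le3/2$ almost everywhere and $|g(y)-y|\le B$.
- **(A3)** $e^B\le\tau\le\infty$ and $n\ge B^8$.

Assumption (A2) keeps the local Weibull shape of the baseline between $1/2$ and $3/2$.

We call $[k,k+1)$ a *band* and put $p_k=\mathbb P\{k\le f_0(X)<k+1\}$. Let $\mu(r)$ be the sum of the $r$ largest $p_k$. For positive integers $a$ and $r$,
$$\mu(ar)\le a\mu(r),\qquad \mu(r)\ge\min(1,r/B).\tag{2.1}$$

### 2.2 Algorithms with Bounded Memory

An *$(m,E)$-algorithm* has at most $2^m$ states and reads $nE$ items $(i_t,D_{i_t})$. Its new state is any measurable function of the old state, the item, the step number, and an independent random seed. Its output $\hat\beta$ is a function of the final state $M$ and the seed. Computation is unrestricted. We consider two kinds of access.

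- Under **sequential access**, $i_t$ runs through $1,\dots,n$ a total of $E$ times. The case $E=1$ is online estimation.
- Under **resampling**, the $i_t$ are independent and uniform on $\{1,\dots,n\}$.

For either kind, let $\mathcal R(m,E)$ be the infimum over algorithms of $\sup\mathbb E(\hat\beta-\beta)^2$. The supremum is over $\beta\in[0,1]$ and baselines satisfying (A2). The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

## 3 The Limit for All Algorithms

### 3.1 Lower Bound

The main step bounds what an algorithm can learn about a sum whose terms cannot be evaluated from a single record. Let $G=(G_k)$ be countably many independent random elements. Given $G$, let the records be i.i.d. with law $Q_G$, on a space partitioned into *cells* indexed by $k$. Call a function $\ell(D,G)$ *locked* if the following conditions hold.

- **(L1)** The probability $\rho_k$ of cell $k$ does not depend on $G$.
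- **(L2)** On cell $k$, both $Q_G$ and $\ell(\cdot,G)$ depend on $G$ only through $G_k$.
- **(L3)** $|\ell|\le1$ and $\mathbb E[\ell(D,G)\mid D]=0$.

Write $S(\ell)=\sum_{i\le n}\{\ell(D_i,G)-\int\ell\,dQ_G\}$.

**Proposition 1.** *Let $\ell$ be locked, and let $M$ be the final state of a deterministic $(m,E)$-algorithm with $m\ge\log_2n$, under either access. Suppose that any $Em$ or fewer cells have total probability at most $\bar\mu\le1$, and that $n\ge(Em/\bar\mu)^8$. Then*
$$\mathbb E\big|\mathbb E[S(\ell)\mid M,G]\big|\le C\sqrt{n\bar\mu}\,\log(2E/\bar\mu).$$
*Under sequential access, the exponent $8$ and the factor $E$ in the logarithm can be dropped.*

With a suitable prior on the baseline, the likelihood score for $\beta$ splits into locked functions and a small remainder. This gives the main result.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge\log_2n$, and put $\mu=\mu(Em)$. Under either access,*
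$$\mathcal R(m,E)\ge\frac cn\max\Big\{1,\ \frac1{\mu\log^4(2E/\mu)}\Big\}.$$
*Under sequential access, $n\ge B$ suffices and $\log(2E/\mu)$ can be replaced by $\log(2/\mu)$.*

**Remark 1.** The cost comes from the unknown baseline. If $\Lambda_0$ were known, the maximum likelihood estimator would need only the two sums $\sum Z_i\Delta_i$ and $\sum Z_i\Lambda_0(T_i)e^{f_0(X_i)}$.

**Remark 2.** Let $\mathrm{CI}$ be the concordance index of $f_0$ among untreated subjects without censoring. For an independent copy $X'$ of $X$,
$$1-\mathrm{CI}=\mathbb E\big(1+e^{|f_0(X)-f_0(X')|}\big)^{-1}\ge\tfrac14\sum_kp_k^2.$$
By Cauchy–Schwarz, $\mu(r)\le2\sqrt{r(1-\mathrm{CI})}$. For any design, a worst-case error of $O(1/n)$ therefore requires $Em\gtrsim1/(1-\mathrm{CI})$ under sequential access. The same holds under resampling up to logarithmic factors.

### 3.2 Matching Upper Bound

The following estimator is of Mantel–Haenszel type. Order the bands by decreasing probability, and monitor the next $s$ of them in each epoch. Each monitored band has one storage slot, which is empty when the epoch begins. A record in that band is stored if the slot is empty. Otherwise it is paired with the stored record and the slot is emptied.

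When a pair in band $k$ consists of a treated subject $i$ and an untreated subject $j$, add
$$\Delta_i1\{T_i<T_j\}e^{f_0(X_j)-k}\ \text{ to }A,\qquad \Delta_j1\{T_j<T_i\}e^{f_0(X_i)-k}\ \text{ to }A'.$$
Both sums start at zero. Output $\log(A/A')$ clipped to $[0,1]$, or $0$ if $A'=0$.

**Theorem 2.** *Under (A1)–(A3) and either access, this estimator can be run in $C_0s\log n$ bits, with mean squared error at most $C/\{n\mu(sE)\}$. Hence, for $m\ge C_0\log n$,*
$$\frac{c}{n\,\mu(Em)\log^4B}\ \le\ \mathcal R(m,E)\ \le\ \frac{C\log n}{n\,\mu(Em)}.$$

## 4 Optimality of Mini-batch SGD

Define the spread of the score by $\sigma=1/\max_kp_k$, and assume that

- **(A4)** $\sum_kp_k^2\ge c_0/\sigma$ for a constant $c_0>0$.

This holds with $c_0=1$ for a score uniform on $[0,B)$. It also holds for all large multiples of a fixed score with a bounded density.

Let $L^{(s)}_{Cox}$ be the negative log partial likelihood of a batch, divided by $s$. We use the projected iteration studied by Zeng et al. (2024), started anywhere in $[0,1]$:
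$$\hat\beta_{t+1}=\mathrm{Proj}_{[0,1]}\big[\hat\beta_t-\gamma_t\nabla L^{(s)}_{Cox}(\hat\beta_t)\big],\qquad\gamma_t=\frac{a\sigma}{s(t+t_0)}.$$
Each batch consists of the next $s$ items. Under resampling, we skip a batch that contains a repeated index. The remaining batches are exactly their stochastic batches.

**Theorem 3.** *Assume (A1)–(A4), $2\le s\le\sigma$ and $E\le B$. Consider online access with $E=1$, or resampling for $E$ epochs. There are constants $a,t_0,C$, depending only on $c_0$, such that the last iterate satisfies*
$$\mathbb E(\hat\beta-\beta)^2\le\frac Cn\Big(1+\frac\sigma{sE}\Big).$$
*The algorithm can be run in $O(s\log n)$ bits.*

**Remark 3.** Since $\mu(r)\le r/\sigma$, Theorem 1 shows that every algorithm with the same memory and number of epochs has worst-case error at least
$$\frac c{n\log^5n}\Big(1+\frac\sigma{sE}\Big).$$
For example, let the score be uniform with $\sigma\asymp n^{1/8}$, and keep $s$ and $E$ fixed. The best error is then $n^{-7/8}$ up to logarithmic factors, while unrestricted memory gives $n^{-1}$.

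**Remark 4.** The proof shows that $H_s\asymp s/\sigma$ for $2\le s\le\sigma$. The plateau in curvature described by Proposition 1 of Zeng et al. (2024) therefore begins only when $s$ is of order $\sigma$.

## 5 Discussion

Up to logarithmic factors, an algorithm with $m$ bits and $E$ epochs can use only the information held by the $Em$ most populated risk bands. For an evenly spread score, mini-batch SGD already extracts this much.

The loss is large only when the score orders the outcomes almost perfectly. For moderate concordance, the results say that little memory is needed. The lower bound remains valid when $f_0$ must be learned, for example by a neural network, but our upper bounds use a known $f_0$. We have not treated a fresh random permutation in each epoch or an adaptive choice of records. We have also not optimized the logarithmic factors or the exponent in (A3).

---

# Supplementary Material

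## S1 Notation

We write $\|\cdot\|_p$ for the $L^p$ norm and $I(\cdot\,;\cdot)$ for mutual information. Put $Y=\log T^*$ and $\epsilon=g(Y)+f_0(X)+\beta Z$. Then $\epsilon$ is independent of $(X,Z)$ and has density $q(u)=\exp(u-e^u)$. The conditional density of $Y$ is
$$g'(y)\,q\{g(y)+f_0(X)+\beta Z\}.$$
The score for $\beta$ from an uncensored record is $Z\psi$, where $\psi=(q'/q)(\epsilon)=1-e^\epsilon$. By (A1)–(A3), a subject with $\epsilon<0$ is uncensored.

A finite-valued function of several inputs is *rectangular* if each of its level sets is a product set. Independent inputs stay independent given such a function.

## S2 Proof of Theorems

### S2.1 Proof of Theorem 1

We give the algorithm the uncensored records $D=(X,Z,Y)$, which it can censor itself. We bound a Bayes risk, so we may fix its seed. Put $h=Em$.

**The prior.** Let $J\ge0$ be the least integer with $9^J\ge1/\mu$, and let $a=\lceil5\log(2/\mu)\rceil$. Let $U=(U_{jk})$, $0\le j\le J$, $k\in\mathbb Z$, be independent with density $\pi(u)\propto(1-u^2)^a$ on $[-1,1]$. Let $\phi$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$, and be linear on $[-1,0]$ and $[1,2]$. Define
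$$g(y)=y+\sum_{j=0}^JA_j\sum_kU_{jk}\,\phi(4^{-j}y-k),\qquad A_j=3^j/16.$$
At almost every point, two translates of $\phi$ per scale have nonzero slope. Hence $|g'-1|\le\sum_j2A_j4^{-j}\le1/2$. The translates sum to $2$, so $|g(y)-y|\le3^{J+1}/16\le\mu^{-1/2}\le B$. Thus (A2) holds.

**Reduction to the score.** Let $S=\sum_iZ_i\psi_i$. Suppose that $\|\mathbb E_\beta[S\mid M]\|_1\le\Gamma$ for all $\beta\in[0,1]$, where $\Gamma\ge1$ and expectations include the prior. For an event $F$ determined by $M$,
$$\Big|\frac d{d\beta}\mathbb P_\beta(F)\Big|=|\mathbb E_\beta[1_FS]|\le\Gamma.$$
Put $\delta=1/(2\Gamma)$. The probabilities of $\{\hat\beta\ge\delta/2\}$ under $\beta=0$ and $\beta=\delta$ differ by at most $1/2$. The average of the two risks is therefore at least $\delta^2/16$.

We can always take $\Gamma=\sqrt n$, which gives the bound $c/n$ and settles the case $\mu=1$. Suppose now that $\mu<1$, so that $h/\mu\le B$ by (2.1). It remains to show, for each $\beta$, that
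$$\|\mathbb E[S\mid M,U]\|_1\le Ca\sqrt{n\mu}\,\log(2E/\mu).\tag{S1}$$
For a function $\ell(D,U)$, let $S(\ell)$ be its sum over the records, centered given $U$. Then $S=S(Z\psi)$ and $\|S(\ell)\|_2\le\sqrt n\|\ell\|_2$.

**Decomposition over scales.** Put $k_j=\lfloor4^{-j}Y\rfloor$ and $V_j=U_{j,k_j}$, and define
$$\psi_{-1}=\psi,\qquad\psi_j=-A_j^{-1}(\pi'/\pi)(V_j)\quad(0\le j\le J).$$
The translate multiplied by $V_j$ is flat at $Y$, so $V_j$ does not affect $g'(Y)$. Given $D$ and all other coefficients, $V_j$ thus has density proportional to $\pi(u)q(e_0+A_ju)$, where $\epsilon=e_0+A_jV_j$. This function vanishes at $\pm1$, so its derivative integrates to zero. Therefore
$$\mathbb E[\psi-\psi_j\mid D,\text{ all coefficients except }V_j]=0.\tag{S2}$$
We use the decomposition
$$Z\psi=Z\psi_J+\sum_{j=0}^J\sum_{r=0}^2d_{jr},\qquad d_{jr}=Z(\psi_{j-1}-\psi_j)1\{k_j\equiv r \bmod 3\}.$$

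**Truncation.** The event $\{k_j=k\}$ implies $Y\in4^j[k-1,k+2)$. Given $U$, the probability of the latter event depends only on the values of $g$ at the two endpoints, so it does not involve $U_{jk}$. These intervals cover the line three times. Hence $V_j$ has density at most $3\pi$.

Let $\tilde\psi_{-1}=\psi1\{|\psi|\le a\}$ and $\tilde\psi_j=\psi_j1\{|V_j|\le1/2\}$. Since $\pi'/\pi=-2au/(1-u^2)$ and $e^\epsilon$ is standard exponential,
$$\int_{|u|>1/2}\frac{\pi'^2}\pi+\mathbb E[\psi^21\{|\psi|>a\}]\le Ca^3(3/4)^a\le C\mu.$$
It follows that, for $-1\le j\le J$,
$$|\tilde\psi_j|\le Ca3^{-j},\qquad\|\psi_j-\tilde\psi_j\|_2\le C3^{-j}\sqrt\mu.\tag{S3}$$
In particular, $\|\psi_J\|_2\le Ca\sqrt\mu$.

**Each term is close to a locked function.** Fix $j$ and $r$. For $k\equiv r\bmod3$, let cell $k$ be $\{Y\in4^j[k-1,k+2)\}$. These cells form a partition. Put
$$G_k=(U_{jk},U_{j-1,4k},\dots,U_{j-1,4k+3}),$$
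with $G_k=U_{0k}$ when $j=0$. Condition on the collection $O$ of all remaining coefficients. The translates belonging to $G_k$ vanish outside the interior of cell $k$. This gives (L1), and also (L2) for the law of $D$.

On $\{k_j\equiv r\}$, the coefficients $V_j$ and (for $j\ge1$) $V_{j-1}$ belong to $G_{k_j}$. So (S2) gives $\mathbb E[d_{jr}\mid D,O]=0$. Define $\tilde d_{jr}$ like $d_{jr}$ from the truncated variables, and put
$$\ell_{jr}=\tilde d_{jr}-\mathbb E[\tilde d_{jr}\mid D,O].$$
By (S3), $\ell_{jr}/(Ca3^{-j})$ is locked given $O$, and $\|d_{jr}-\ell_{jr}\|_2\le C3^{-j}\sqrt\mu$.

The function $g$ maps each cell to an interval of length at most $4.5\cdot4^j$. Given $(\epsilon,Z,U)$, membership in a cell therefore confines $f_0(X)$ to at most $7\cdot4^j$ bands. By (2.1), any $h$ cells have total probability at most $\bar\mu=\min(1,7\cdot4^j\mu)$. Since $h/\bar\mu\le B$, Proposition 1 applies and gives
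$$\|\mathbb E[S(\ell_{jr})\mid M,U]\|_1\le Ca(2/3)^j\sqrt{n\mu}\,\log(2E/\mu).$$
Summing over $j$ and $r$, and adding the contributions of $Z\psi_J$ and $d_{jr}-\ell_{jr}$, proves (S1). The sequential refinement follows from the one in Proposition 1. ∎

### S2.2 Proof of Theorem 2

We can reduce $s$ and $E$ until $sE\le2B$ without changing $\mu=\mu(sE)$. Let $N_i$ count the reads of record $i$ while its band is monitored, and put $V=\sum_iN_i^2$. Let $P$ count the pairs formed from two distinct indices.

Condition on all band labels and on the read order. This fixes the pairs and leaves the records independent. For two distinct subjects with survival functions $S_i$ and $S_j$, the probability that $i$ is observed to fail first is $e^{f_0(X_i)+\beta Z_i}\int_0^\tau S_iS_j\,d\Lambda_0$. Hence $A-e^\beta A'$ has conditional mean zero.

A pair adds at least $1$ to $A'$ when $Z_i=1$, $Z_j=0$, $\epsilon_i>0$ and $\epsilon_j<-2$. So $A'$ has conditional mean at least $cP$. Changing record $i$ within its band changes either sum by at most $eN_i$. By the Efron–Stein inequality, both conditional variances are at most $CV$.

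On $\{A'\ge cP/2\}$ we have $|\hat\beta-\beta|\le2|A-e^\beta A'|/(cP)$. Chebyshev's inequality handles the complement, and the conditional risk is at most $\min(1,CV/P^2)$.

Under either access, $\mathbb EV\le2n\mu$, and $\sum_iN_i$ has mean $n\mu$ and variance at most $2n\mu$. At most $2B$ monitored reads remain unpaired. The number of pairs with equal indices is stochastically dominated by a Binomial$(nE,s/n)$ variable. Thus
$$\mathbb E(P-n\mu/2)^2\le C(n\mu+B^2)\le Cn\mu.$$
The risk is at most $\mathbb P(P<n\mu/4)+C\,\mathbb EV/(n\mu)^2\le C/(n\mu)$.

**Finite precision.** The estimator uses times only through comparisons. The density of $Y$ is at most $1$, and $|Y|\le|\epsilon|+2B+1$. Outside an event of probability $O(1/n)$, all $|Y_i|\le n$ and all gaps $|Y_i-Y_j|$ exceed $n^{-3}$. Then $\Delta_i$ and $O(\log n)$ digits of each uncensored $Y_i$ determine every comparison. Keeping $O(\log n)$ digits of the scores and running sums changes $A$ and $A'$ by at most $1/n$ in total. Neither change affects the order of the risk.

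For the final display, take $s=\lfloor m/(C_0\log n)\rfloor$ and use (2.1). Its left side follows from Theorem 1, because $E/\mu(Em)\le B$ whenever $\mu(Em)<1$. ∎

### S2.3 Proof of Theorem 3

Constants here may depend on $c_0$. Write $\beta_0$ for the true value, and put $f_i=f_0(X_i)$, $\kappa=s^2/\sigma$ and $\mathcal L=sL^{(s)}_{Cox}$. Let $w_{ij}$ be the normalized weight of subject $j$ in the batch risk set of subject $i$, and let $\bar Z_i=\sum_jw_{ij}Z_j$. Then
$$\mathcal L'=\sum_i\Delta_i(\bar Z_i-Z_i),\qquad\mathcal L''=\sum_i\Delta_i\bar Z_i(1-\bar Z_i).$$
Unless $\bar Z_i\in\{0,1\}$, its logit is $\beta$ plus a constant. Hence $\mathcal L''$ varies by a factor of at most $e$ over $[0,1]$. Derivatives written without an argument are taken at $\beta_0$.

**Upper moment bounds.** Put $\eta_i=e^{|\epsilon_i|/4}$, which has a finite second moment. The event $T_j^*\ge T_i^*$ implies $\epsilon_j-\epsilon_i\ge f_j-f_i-1$. Therefore
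$$\Delta_iw_{ij}\le1\{T_j^*\ge T_i^*\}\min(1,e^{f_j-f_i+1})\le K_{ij}:=e\,\eta_i\eta_je^{-|f_i-f_j|/4}.$$
Also $\mathcal L''\le\sum_{i\ne j}K_{ij}$, and $\mathbb Ee^{-|f_j-x|/4}\le C/\sigma$ for every $x$. Expanding the square according to the number of shared indices gives
$$\mathbb E\mathcal L''\le C\kappa,\qquad\mathbb E(\mathcal L'')^2\le C(\kappa+\kappa^2).\tag{S4}$$
The usual martingale identities for the partial likelihood give $\mathbb E\mathcal L'=0$ and $\mathbb E(\mathcal L')^2=\mathbb E\mathcal L''$.

**Curvature.** We have $\mathcal L''\ge\sum_{i\ne j}\Delta_iw_{ii}w_{ij}1\{Z_i\ne Z_j\}$. Consider the event that $i$ and $j$ share a band, $Z_i\ne Z_j$, $\epsilon_i\in[-3,-2]$ and $\epsilon_j>0$. By (A4), its probability is at least $c/\sigma$. On this event, $i$ is observed to fail while $j$ is at risk, and
$$w_{ii}w_{ij}\ge\frac{e^{-2}}{(1+e^2+R)^2},\qquad R=\sum_{l\ne i,j}e^{u_l}1\{T_l^*\ge T_i^*\},$$
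where $u_l=f_l-f_i+\beta_0(Z_l-Z_i)$. Given subjects $i$ and $j$, each term of $R$ has mean at most $\mathbb E[e^{u_l}\exp(-e^{u_l-3})]\le C/\sigma$. Since $s\le\sigma$, Jensen's inequality yields
$$\mathbb E\mathcal L''\ge c_1\kappa.\tag{S5}$$

**Averages over the data set.** Let $\bar{\mathcal L}'$ be the average of $\mathcal L'$ over all subsets of size $s$. Deleting subject 1 from a batch changes $\mathcal L'$ by at most $2\sum_{j\ne1}K_{1j}$. The derivative for the smaller batch is centered and independent of $D_1$. Thus $\|\mathbb E[\mathcal L'\mid D_1]\|_2\le Cs/\sigma$. The decomposition of Hoeffding (1948) gives
$$\mathbb E(\bar{\mathcal L}')^2\le\frac{s^2}n\|\mathbb E[\mathcal L'\mid D_1]\|_2^2+\frac{s^2}{n^2}\mathbb E(\mathcal L')^2\le\frac{C\kappa^2}n.\tag{S6}$$

A U-statistic of degree $s$ with kernel in $[0,s^2]$ deviates from its mean by $u$ or more with probability at most $2\exp(-2\lfloor n/s\rfloor u^2/s^4)$ (Hoeffding, 1963). Apply this with $u=c_1\kappa/2$ to $\mathcal L''$, $(\mathcal L'')^2$ and $(\mathcal L')^2$. By (A3), outside an event of probability $C/n$, their subset averages obey the same bounds as their means, up to constants. Under resampling, we condition on such a data set.

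**The recursion.** For $x=\beta-\beta_0$,
$$x\mathcal L'(\beta)\ge x\mathcal L'+e^{-1}x^2\mathcal L'',\qquad\mathcal L'(\beta)^2\le2(\mathcal L')^2+2e^2x^2(\mathcal L'')^2.$$
A batch is skipped with probability at most $s^2/n\le1/2$. Let $e_t$ be the mean squared error of $\hat\beta_t$, and put $v=t+t_0$. Projection does not increase the error. Expanding the square, and absorbing the term $x\bar{\mathcal L}'$ by Young's inequality, gives
$$e_{t+1}\le\Big(1-\frac{ca}v+\frac{Ca^2}{v^2}\Big)e_t+\frac{Ca^2}{\kappa v^2}+\frac{Ca(\bar{\mathcal L}')^2}{\kappa^2v}.$$
In the online case the same inequality holds unconditionally, without the last term.

Choose $a$ and then $t_0$ so that the bracket is at most $1-2/v$. Multiplying by $v(v-1)$ and summing over $N=\lfloor nE/s\rfloor$ steps bounds the final error by
$$C\big\{N^{-2}+(\kappa N)^{-1}+(\bar{\mathcal L}')^2/\kappa^2\big\}.$$
With (S6), this proves the stated bound.

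Comparisons of times are handled as in Section S2.2. Keeping $O(\log n)$ digits of the scores and the iterate perturbs each step by at most $n^{-3}$. There are at most $n^2$ steps, so this adds $O(1/n)$ to the final error. ∎

## S3 Technical Lemmas and Proof

In Lemmas 1, 3 and 4, algorithms are deterministic. Their updates depend only on the state, the item and the pass number, and they may also update the state between passes.

### S3.1 Lemma 1

This is the standard rectangle property of communication protocols.

**Lemma 1.** *Let a stream consist of independent consecutive blocks $\xi_l$. Let $\Pi_l$ list the states entering and leaving block $l$ in all passes, and put $\Pi=(\Pi_l)$. Given $\Pi$, the blocks are independent, and the law of $\xi_l$ depends only on $\Pi_l$. For centered square-integrable $F_l=F_l(\xi_l)$,*
$$\Big\|\mathbb E\Big[\sum_lF_l\,\Big|\,M\Big]\Big\|_2^2\le\sum_l\|\mathbb E[F_l\mid\Pi_l]\|_2^2.$$

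*Proof.* An attainable value of $\Pi$ occurs exactly when every block carries each of its listed entering states to the listed leaving state. This is a product event, and its $l$th factor is determined by $\Pi_l$. For $l\ne l'$, conditional independence gives $\mathbb E\{\mathbb E[F_l\mid\Pi]\,\mathbb E[F_{l'}\mid\Pi]\}=\mathbb EF_lF_{l'}=0$. Finally, $M$ is a function of $\Pi$. ∎

### S3.2 Lemma 2

The next lemma is a second-moment form of the bounds for interactive correlation estimation of Hadar et al. (2019) and, in the sparse case, Liu (2023). Conditioning in opposite orders is the usual tensorization device in that literature. We give a direct proof.

**Lemma 2.** *Let $\xi$ and $\zeta$ be independent, and let $\Pi(\xi,\zeta)$ be rectangular with at most $e^h$ values. Suppose that each of the vectors $a(\xi)$ and $b(\zeta)$ has independent centered coordinates in $[-1,1]$, with variances at most $\rho$. Then*
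$$\|\mathbb E[\langle a,b\rangle\mid\Pi,\zeta]\|_2^2\le C\rho h.$$
*Countably many coordinates are allowed if the series converges in $L^2$.*

*Proof.* It suffices to treat finitely many coordinates. Let $u_k,\alpha_k$ be the first two conditional moments of $a_k$ given $(\Pi,a_{<k})$. Let $v_k,\gamma_k$ be those of $b_k$ given $(\Pi,b_{>k})$. Put $\varphi_k=(a_k-u_k)(b_k-v_k)$.

The inputs are independent given $\Pi$. Hence the $\varphi_k$ are orthogonal to each other and to every function of $(\Pi,\zeta)$. Moreover,
$$\mathbb E[a_jb_j\varphi_k\mid\Pi]=\mathbb E[a_j(a_k-u_k)\mid\Pi]\;\mathbb E[b_j(b_k-v_k)\mid\Pi].$$
The first factor vanishes for $j<k$ and the second for $j>k$. For $j=k$ the product equals $\mathbb E[\varphi_k^2\mid\Pi]$.

Conditional independence also gives $\mathbb E\alpha_k\gamma_k=\mathbb Ea_k^2\,\mathbb Eb_k^2$ and $\mathbb E\varphi_k^2=\mathbb E(\alpha_k-u_k^2)(\gamma_k-v_k^2)$. By Bessel's inequality,
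$$\|\mathbb E[\langle a,b\rangle\mid\Pi,\zeta]\|_2^2\le\|\langle a,b\rangle\|_2^2-\sum_k\mathbb E\varphi_k^2\le\sum_k\mathbb E(u_k^2\gamma_k+v_k^2\alpha_k).\tag{S7}$$

Let $d_k^2=\int(\sqrt{dP'}-\sqrt{dP})^2$, where $P'$ is the above conditional law of $a_k$ and $P$ is its unconditional law. Define $d_k'$ likewise for $b_k$. This squared Hellinger distance is at most the Kullback–Leibler divergence. The chain rule therefore gives
$$\sum_k\mathbb E(d_k^2+d_k'^2)\le I(a;\Pi)+I(b;\Pi)\le2h.\tag{S8}$$

Fix $k$ and drop it from the notation. Put $\alpha_0=\mathbb E\alpha$, $\gamma_0=\mathbb E\gamma$, $x=\sqrt\alpha-\sqrt{\alpha_0}$ and $y=\sqrt\gamma-\sqrt{\gamma_0}$. The triangle and Cauchy–Schwarz inequalities give $|x|\le d$, $|y|\le d'$ and $|u|\le2d$. Since $\alpha$ and $\gamma$ are uncorrelated,
$$0=\mathbb E(x^2+2x\sqrt{\alpha_0})(y^2+2y\sqrt{\gamma_0})\ge\tfrac12\mathbb Ex^2y^2-6\rho\,\mathbb E(x^2+y^2).$$
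Using $\gamma\le2\rho+2y^2$ and $u^2\le\alpha\le2\rho+2x^2$, we also have
$$u^2\gamma\le8\rho d^2+4\rho y^2+4x^2y^2.$$
Hence $\mathbb Eu^2\gamma\le C\rho\,\mathbb E(d^2+d'^2)$. The same bound holds for $\mathbb Ev^2\alpha$. Combining (S7) and (S8) completes the proof. ∎

### S3.3 Lemma 3

**Lemma 3.** *Let $\ell$ be locked and vanish on all cells with $\rho_k>\rho$. Given $G$, let records arrive as a Poisson process on $[0,\nu)$ with intensity $dt\otimes Q_G$. Let $S'$ be the sum of $\ell$ over the arrivals, minus $\nu\int\ell\,dQ_G$. Suppose that an algorithm makes $E$ passes with $4m$ bits, and that $h=Em\le1/\rho\le\nu$. Then*
$$\|\mathbb E[S'\mid M,G]\|_2\le C\sqrt{\nu h\rho}\,\log\{2/(h\rho)\}.$$

*Proof.* Consider only cells with $\rho_k\le\rho$. Call a dyadic subinterval of $[0,\nu)$ *short* if its length lies in $(h/2,h]$, and *long* if its length lies in $(1/(2\rho),1/\rho]$.

Take an interval $I$ with $|I|\le1/\rho$ and a cell $k$, and put $x=\rho_k|I|\le1$. Let $N$ count the arrivals during $I$ in cell $k$. Let $\Sigma$ be the sum of $\ell$ over them, and let $\bar\Sigma=\mathbb E[\Sigma\mid G]$. Define
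$$a_{I,k}=e^x\big(\Sigma1\{N=1\}-\bar\Sigma1\{N=0\}\big),\qquad b_{I,k}=e^x1\{N=0\}-1,\qquad R_I=\sum_ka_{I,k}.$$
Given $G$, each of $a_I/e$ and $b_I/e$ has independent centered coordinates in $[-1,1]$, with variances at most $\rho|I|$. If $I$ has halves $A$ and $A'$, direct substitution shows that
$$R_I-R_A-R_{A'}=\langle a_A,b_{A'}\rangle+\langle a_{A'},b_A\rangle.\tag{S9}$$
We bound $S'-\sum_{\rm short}R_I$, the increments (S9), and $\sum_{\rm long}R_I$ in turn.

**Short intervals.** The variable $\Sigma-\bar\Sigma-a_{I,k}$ is centered given $G$. Its absolute value is at most $3x$ when $N\le1$, and at most $N+1$ otherwise. Its variance is therefore at most $Cx^2$. Summing over cells and short intervals gives $\|S'-\sum_{\rm short}R_I\|_2^2\le C\nu h\rho$.

**Intermediate levels.** Condition on $G$ and on the arrivals outside $I$. Consider the states at the endpoints and midpoint of $I$, over all passes. As in Lemma 1, they form a rectangular function of the contents of $A$ and $A'$, with at most $2^{12h}$ values. By Lemma 2, the conditional expectation of (S9) given $(\Pi_I,G)$ has second moment at most $C\rho|I|h$.

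By Lemma 1, the sum over one dyadic level contributes at most $C\sqrt{\nu h\rho}$ to the norm. There are at most $\log_2\{2/(h\rho)\}$ levels between short and long.

**Long intervals.** Fix a long interval $I$. Given $G$, draw an independent copy of its arrivals, which the algorithm never sees. Let $W$ be the unlabelled superposition of the real arrivals in $I$ and the copy. Mark real points $+1$ and copied points $-1$. Given $W$, the marks are independent fair signs. They are also independent of $\zeta=(G,\text{ arrivals outside }I)$.

For each cell $k$ that contains exactly one point of $W$, let $D_{(k)}$ be its record and $\varsigma_k$ its mark. Summing over these cells, put
$$R^*=\sum_k\varsigma_k\,e^{2\rho_k|I|}\ell(D_{(k)},G).$$
Averaging over the copy gives $\mathbb E[R^*\mid G,\text{ real stream}]=R_I$.

By (L1) and (L2), the $G_k$ are independent given $W$. In a cell with one point, $G_k$ has its posterior law given that single record. By (L3), the variables $\ell(D_{(k)},G)$ are thus independent and centered given $W$. Also, given $W$, the list $\Pi_I$ is a rectangular function of the marks and $\zeta$, with at most $2^{8h}$ values. Lemma 2, with variance bound $1$, yields
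$$\|\mathbb E[R_I\mid\Pi_I,G]\|_2^2\le\|\mathbb E[R^*\mid\Pi_I,\zeta,W]\|_2^2\le Ch.$$
There are at most $2\nu\rho$ long intervals. By Lemma 1, their sum contributes at most $C\sqrt{\nu h\rho}$ to the norm. ∎

### S3.4 Lemma 4

For an algorithm with little memory, perturbing the population has nearly the same effect as perturbing how often each record is read. The next lemma makes this precise. Its proof compares the run with one in which a given record is never read, an idea related to arguments of Dinur (2024).

**Lemma 4.** *Let $D_1,\dots,D_n$ be i.i.d., and let $u_i=u(D_i)$ be centered with $|u_i|\le2$. Suppose that record $i$ is read at the points of a homogeneous Poisson process, whose total count $N_i$ has mean $2E$. These processes are independent of each other and of the data. An algorithm processes the reads in time order with $4m$ bits. Then, for every integer $L\ge2E$,*
$$\Big\|\mathbb E\Big[\sum_iu_i-\sum_iu_i(N_i-2E)\,\Big|\,M\Big]\Big\|_1\le C\big(E\sqrt{n/L}+L^2m\big).$$

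*Proof.* Split time into $L$ equal blocks, and put $p=2E/L\le1$. Let $N_{il}$ count the reads of record $i$ in block $l$. The blocks are independent given the data set $\mathcal D$. With $\Pi$ as in Lemma 1, define
$$b_{il}=e^p1\{N_{il}=0\}-1,\qquad x_{il}=\mathbb E[b_{il}\mid\Pi,\mathcal D],\qquad r_i=\prod_l(1+x_{il})-1-\sum_lx_{il}.$$
By Lemma 1,
$$\prod_l(1+x_{il})=\mathbb E\big[e^{2E}1\{N_i=0\}\mid\Pi,\mathcal D\big].$$
In particular, $\mathbb Er_i=0$. A record that is never read cannot affect $M$, so $\mathbb E[u_i1\{N_i=0\}\mid M]=0$. It follows that
$$\mathbb E\Big[\sum_iu_i-\sum_iu_i(N_i-2E)\,\Big|\,M\Big]=-\mathbb E\Big[\sum_{i,l}u_i(b_{il}+N_{il}-p)+\sum_iu_ir_i\,\Big|\,M\Big].$$

Given $\mathcal D$, the variables $b_{il}+N_{il}-p$ are independent and centered, with variance $e^p-1-p\le p^2$. The first sum on the right therefore has $L^2$ norm at most $4E\sqrt{n/L}$.

For the second sum, $x_{il}\ge-1$ implies $\prod_l(1+x_{il})\ge(1+\sum_lx_{il}^+)(1-\sum_lx_{il}^-)$. Hence $r_i\ge-L\sum_lx_{il}^2$. Since $\mathbb Er_i=0$, we get $\mathbb E|r_i|\le2L\sum_l\mathbb Ex_{il}^2$. Lemma 1, Pinsker's inequality and the independence of $N_{1l},\dots,N_{nl}$ give
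$$\sum_i\mathbb Ex_{il}^2\le C\sum_iI(N_{il};\Pi_l\mid\mathcal D)\le C\,I\big((N_{il})_i;\Pi_l\mid\mathcal D\big)\le Cm.$$
Thus $\sum_i\mathbb E|r_i|\le CL^2m$. ∎

### S3.5 Proof of Proposition 1

We may assume that $\bar\mu\le1/2$, since $\|S(\ell)\|_2\le\sqrt n$. Put $h=Em$ and $\rho=\bar\mu/h$. Fewer than $h$ cells have $\rho_k>\rho$, so their total probability is at most $\bar\mu$. Set $\ell=0$ on these cells. This keeps $\ell$ locked and changes $S(\ell)$ by at most $\sqrt{n\bar\mu}$ in $L^2$. Write $\ell_i=\ell(D_i,G)$ and $\bar\ell=\int\ell\,dQ_G$.

**Poisson arrivals.** Let items arrive at rate one on $[0,\nu)$. Under sequential access, take $\nu=2n$ and let the items be i.i.d. records, which are read in $E$ passes. Under resampling, take $\nu=2nE$ and let the items be uniform draws from the data set, which are read once.

Run the algorithm on the first $\nu/2$ items, keeping a counter that stops at $\nu/2$. Since $m\ge\log_2n$ and $E\le n$, this takes at most $4m$ bits. Let $M'$ be the final state including the counter, and let $N$ be the number of arrivals.

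The event $\Omega=\{N\ge\nu/2\}$ is determined by $M'$ and has probability at least $1/2$. Given $\Omega$, the run has its original law and is independent of $N$. Consequently,
$$\|\mathbb E[N-\nu\mid M',G]\|_1\le2\,\mathbb E[(\nu-N)1_{\Omega^c}]\le4.\tag{S10}$$

**Sequential access.** With $S'$ as in Lemma 3, we have $S'-\bar\ell(N-\nu)=\sum_{i\le N}(\ell_i-\bar\ell)$. On $\Omega$, the conditional expectation of this sum given $(M',G)$ is $\mathbb E[S(\ell)\mid M,G]$. By (S10),
$$\tfrac12\|\mathbb E[S(\ell)\mid M,G]\|_1\le\|\mathbb E[S'\mid M',G]\|_1+4.$$
Lemma 3 bounds the right side by $C\sqrt{n\bar\mu}\log(2/\bar\mu)$. This uses only $n\ge1/\rho$.

**Resampling.** Let $N_i$ count the arrivals of index $i$, and put $S'=\sum_i\ell_i(N_i-2E)$. Apply Lemma 4 given $G$, with $u_i=\ell_i-\bar\ell$ and $L=\lceil2E/(m\rho)\rceil$. Since $n\ge\rho^{-8}$,
$$E\sqrt{n/L}\le\sqrt{n\bar\mu},\qquad L^2m\le9\bar\mu^2\rho^{-4}\le9\sqrt{n\bar\mu}.$$
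Together with (S10), this gives
$$\tfrac12\|\mathbb E[S(\ell)\mid M,G]\|_1\le\|\mathbb E[S(\ell)\mid M',G]\|_1\le\|\mathbb E[S'\mid M',G]\|_1+C\sqrt{n\bar\mu}.$$

Now condition on the cell labels of all $n$ records, which are independent of $G$ by (L1). Let $\tilde G_k$ consist of $G_k$ and the records in cell $k$. By (L2), the $\tilde G_k$ are independent. Given $\tilde G$, the items are i.i.d. uniform on $\{(i,D_i)\}$, and the cell probabilities are the empirical frequencies $\hat\rho_k$, which are now fixed. The other labels are independent of $(G,D_i)$, so (L3) is preserved. Thus $\ell$ is locked with $\tilde G$ in place of $G$, and $S'$ is the corresponding sum in Lemma 3.

By Chebyshev's inequality, all cells with $\rho_k\le\rho$ have $\hat\rho_k\le2\rho$, except with probability at most $1/(n\rho^2)$. When they do, Lemma 3 with one pass and with $2\rho$ in place of $\rho$ gives the bound
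$$C\sqrt{nEm\rho}\,\log\{1/(m\rho)\}=C\sqrt{n\bar\mu}\,\log(E/\bar\mu).$$
For the exceptional labels we use $\|S'\|_2\le\sqrt{2nE}$. Their contribution is at most $\sqrt{2nE}/(n\rho^2)\le C$. This completes the proof. ∎
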